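# On SDoF of Multicasting over the Multi-Receiver Wiretap Channel With Alternating CSIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with $K+1$ antennas sends one message to $K$ single-antenna receivers over i.i.d. Rayleigh fading, and hides it from a single-antenna eavesdropper. In each slot, the channel state information at the transmitter (CSIT) about each terminal, including the eavesdropper, is perfect ($P$) or delayed ($D$). The fractions of time spent in the CSIT states are prescribed, and the code may choose their order. For $K=2$, we determine the secure degrees of freedom (SDoF) for every distribution over the eight states. The SDoF is $10/13$ under equal alternation between $PDD$ and $DPD$, where $5/8$ was known to be achievable, and $12/19$ when all CSIT is delayed. With delayed CSIT we also show that the SDoF is $22/35$ for $K=3$, and lies between $6/\pi^2$ and $22/35$ for every larger $K$. The converse holds for nonlinear codes as well. It splits each input, at a code-dependent power level, into a part that the eavesdropper can reconstruct and a part that saturates its antenna.

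## I. Introduction

Channel feedback in a wireless network often arrives after the channel has changed. Maddah-Ali and Tse [2] showed that such feedback still increases the degrees of freedom of the multi-input single-output (MISO) broadcast channel. Tandon *et al.* [3] let the type of CSIT alternate over time and found further gains from coding across the states.

Feedback also helps to provide secrecy in the sense of Wyner [4]. Yang *et al.* [5] proved that the MISO wiretap channel has SDoF $2/3$ when both channels are known with delay. Broadcast channels with confidential messages are treated in [6] under alternating CSIT, and in [7] under delayed CSIT, where artificial noise serves as an analog key. Lashgari and Avestimehr [8] consider an eavesdropper that gives no feedback.

The channel with two receivers, independent messages and an external eavesdropper was studied by Tandon, Piantanida and Shamai [9] under delayed CSIT, and by Awan, Zaidi and Sezgin [1] under alternating CSIT. Schemes for this channel need to send certain overheard symbols to both receivers in secret. The authors of [1, Section V-C] isolate this step and carry it out at SDoF $5/8$ by alternating between $PDD$ and $DPD$.

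In this work, we ask for the optimal SDoF of that step. Without secrecy, a common message reaches any number of receivers at one degree of freedom. With secrecy, the noise that covers the eavesdropper must be removable by all receivers, although they have overheard different combinations of it. The only upper bound that we know of is the single-receiver SDoF [1, Theorem 1], [5].

Our main contributions are as follows. We first characterize the two-receiver SDoF for all distributions over the eight states, with no symmetry assumption. It is the value of a small linear program, which we solve explicitly in the symmetric case. In particular, the previous bounds $5/8$ and $5/6$ for $PDD/DPD$ alternation are replaced by the exact value $10/13$.

Next, we consider $K$ receivers with delayed CSIT. The SDoF for $K=1,2,3$ is $2/3$, $12/19$ and $22/35$, so the second and third receivers each cause a strict loss. With $K+1$ antennas, however, the SDoF never falls below $6/\pi^2$. We do not determine its exact value for $K\ge4$.

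We now relate these results to the closest work. Secure multicasting is a compound wiretap problem [10]. Its SDoF is studied in [11] for fixed channels, and group keys are studied in [12] with a public discussion channel, which our model lacks. Our schemes use analog keys [5], [7], enlarge the set of holders of a key by the overhearing mechanism of [2], and use delivery schemes from [2], [3], [13].

Our converse uses the output symmetry of [5], [6], together with a new step: we extract from each receiver's output a part that the eavesdropper can also reconstruct. The underlying collision estimate follows the aligned images argument of Davoodi and Jafar [14] and the projection arguments of Kaufman [15] and Falconer and Howroyd [16].

Section II gives the model. Sections III and IV state the results, Section V gives the coding schemes, and Section VI concludes. The converse proofs are in the appendices.

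*Notations:* Logarithms are to base 2, $[K]=\{1,\dots,K\}$, and $a^+=\max(a,0)$. The floor $\lfloor\cdot\rfloor$ acts on each real and imaginary coordinate. For $k\in\{1,2\}$, we write $\bar k=3-k$.

## II. System Model and Definitions

The transmitter has $M=K+1$ antennas. At time $t$, receiver $k\in[K]$ and the eavesdropper observe
$$y_{k,t}=\mathbf h_{k,t}\mathbf x_t+n_{k,t},\qquad z_t=\mathbf g_t\mathbf x_t+n_{0,t}.$$
All channel coefficients and noise samples are independent $\mathcal{CN}(0,1)$, and $\sum_{t=1}^n\mathbb E\|\mathbf x_t\|^2\le nP$. Let $\mathbf S_t$ be the matrix of the $K+1$ channel rows.

The CSIT state of a slot is a word in $\{P,D\}^{K+1}$, whose last letter refers to the eavesdropper. State $s$ occupies a limiting fraction $\lambda_s$ of the slots. As in the schemes of [1], the order of the states is chosen with the code, before transmission. Our converse holds for every order.

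**Definition 1.** A code maps a uniform message $W$, private randomness, $\mathbf S^{t-1}$, and the rows of $\mathbf S_t$ in state $P$ to the input $\mathbf x_t$. Receiver $k$ estimates $W$ from $(y_k^n,\mathbf S^n)$.

In [1], a receiver learns the other rows one slot late. This is equivalent, since the last slot can be left idle.

**Definition 2.** An SDoF $d$ is achievable if there are sequences of codes of rates $R(P)$, with $\liminf_{P\to\infty}R(P)/\log P\ge d$, such that for each $P$ all $K$ error probabilities and $I(W;z^n,\mathbf S^n)/n$ vanish as $n\to\infty$. The supremum of such $d$ is denoted by $d^*$.

## III. SDoF of Multicasting to Two Receivers With Alternating CSIT

For $K=2$, set
$$\lambda_0=\lambda_{DDD},\quad\lambda_1=\lambda_{PDD},\quad\lambda_2=\lambda_{DPD},\quad\mu=1-\lambda_0-\lambda_1-\lambda_2,$$
and define
$$\Delta_k=3(1-d)-\lambda_0-\lambda_{\bar k}.$$
By [1, Theorem 1], receiver $k$ alone has SDoF $1-(\lambda_0+\lambda_{\bar k})/3$. Thus $\Delta_k/3$ is its loss from sharing the message.

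**Theorem 1.** *For $K=2$ and any state distribution, $d^*$ is the largest $d$ for which there exist $\ell_i\in[0,\lambda_i]$, $i=0,1,2$, such that for $k=1,2$,*
$$d\le\mu+\ell_0+\ell_1+\ell_2,\tag{1a}$$
$$\ell_0+\ell_{\bar k}\le2(1-d),\tag{1b}$$
$$\ell_k\le2\Delta_k,\tag{1c}$$
$$\ell_0+2\ell_k-\ell_{\bar k}\le6\Delta_k.\tag{1d}$$

*Proof:* Achievability is proved in Section V-D, and the converse in Appendix C. ∎

In the scheme, $\ell_i$ is the part of $\lambda_i$ in which the eavesdropper receives new equations.

**Corollary 1.** *If $\lambda_1=\lambda_2=\lambda$, then*
$$d^*=\mu+\min\left\{\frac{12\lambda_0+31\lambda}{19},\ \frac{16\lambda_0+40\lambda}{25},\ \frac{6\lambda_0+14\lambda}{9},\ \frac{9\lambda_0+20\lambda}{13}\right\}.$$
*In particular, $d^*=12/19$ for $\lambda_0=1$, and $d^*=10/13$ for $\lambda=1/2$.*

*Proof:* By symmetry and convexity, take $\ell_1=\ell_2$. Put $r=d-\mu\ge0$, so that $\Delta_1=\Delta_2=\Delta=2\lambda_0+5\lambda-3r$. Apart from (1a), the constraints are
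$$\ell_0\le\lambda_0,\qquad \ell_1\le A:=\min(\lambda,2\Delta),\qquad\ell_0+\ell_1\le B:=\min(2-2d,6\Delta).$$
For $A,B\ge0$, the maximum of $\ell_0+2\ell_1$ is $\min(\lambda_0+2A,A+B,2B)$. The four stated terms come from $r\le\lambda+6\Delta$, $r\le8\Delta$, $r\le2\Delta+2-2d$ and $r\le\lambda_0+4\Delta$. The remaining conditions follow from $0\le r\le8\Delta$. ∎

**Remark 1 (Synergistic gain).** Theorem 1 gives $2/3$ for either fixed state $PDD$ or $DPD$. Alternating between them raises the optimal SDoF to $10/13$.

**Remark 2 (When the second receiver is free).** Let $\lambda_2\le\lambda_1$. Then $d^*$ equals the smaller single-receiver SDoF if and only if $\lambda_2=0$ and $\lambda_0\le2\lambda_1$.

Indeed, equality means $\Delta_2=0$, which forces $\ell_2=0$ and $\ell_0\le\ell_1$. Then (1a) and (1b) force $\lambda_2=0$ and $\ell_0+\ell_1=\frac23(\lambda_0+\lambda_1)$, and $\ell_1\le\lambda_1$ gives $\lambda_0\le2\lambda_1$. Conversely, under these conditions, the same sum with $\ell_0=\min(\lambda_0,\frac13(\lambda_0+\lambda_1))$ is feasible.

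## IV. SDoF of Multicasting to $K$ Receivers With Delayed CSIT

Let $d_K^*$ denote the SDoF when all $K+1$ channels are always known with delay.

**Theorem 2.** *We have $d_3^*=22/35$. For every $K\ge3$,*
$$\frac6{\pi^2}<\left(\sum_{i=1}^K\frac1{i^2}+\frac1{K+1}\right)^{-1}\le d_K^*\le\frac{22}{35}.\tag{2}$$

*Proof:* Achievability is proved in Section V-E, and the converse in Appendix D. ∎

**Remark 3.** The two constants in (2) differ by less than $0.021$. The lower bound also holds for $K=1,2$, where it gives the optimal values $2/3$ and $12/19$. The converses of both theorems hold for any finite number of transmit antennas.

## V. Coding Schemes

The schemes have two phases. In the first, every output of the eavesdropper is covered by a new dimension of artificial noise. In the second, some of these outputs are delivered to receivers that can remove the noise. The second phase needs no protection.

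### A. From linear schemes to secure codes

In a linear scheme, the inputs are linear forms in information symbols $\mathbf v$ and artificial noise symbols $\mathbf u$. The coefficients depend on the available CSIT and have finite second moments. Below they are polynomials in channel coefficients and entries of unit vectors. The *span* of a terminal is the span of its noiseless outputs.

**Lemma 1.** *Suppose that in a linear scheme of length $n$, almost surely, each receiver's span contains $D$ independent forms in $\mathbf v$ alone, and the eavesdropper's span contains no nonzero such form. Then SDoF $D/n$ is achievable.*

*Proof:* Take all symbols i.i.d. $\mathcal{CN}(0,cP)$, where the constant $c>0$ meets the power constraint. For an output $\mathbf y=\mathbf G_v\mathbf v+\mathbf G_u\mathbf u+\mathbf n$, the log-determinant formula and dominated convergence give
$$\frac{I(\mathbf v;\mathbf y|\mathbf S^n)}{\log P}\to\mathbb E\big[\operatorname{rank}[\mathbf G_v\ \mathbf G_u]-\operatorname{rank}\mathbf G_u\big].$$
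The rank difference is the dimension of the space of forms in $\mathbf v$ alone within the span. Independent runs of the scheme form a memoryless channel with input $\mathbf v$. On this channel, compound wiretap coding [10] achieves $\min_kI(\mathbf v;y_k^n|\mathbf S^n)-I(\mathbf v;z^n|\mathbf S^n)$ bits per run. ∎

### B. Masked slots

A *key held by receiver $k$* is a form $f(\mathbf u)$ such that the receiver's current span contains $f(\mathbf u)$ plus a form in information symbols already sent.

A *masked slot* is specified by three disjoint sets of receivers $(\mathcal F,\mathcal A,\mathcal N)$. The receivers in $\mathcal F$ are in state $P$. Those in $\mathcal N$, and the eavesdropper, are in state $D$.

The transmitter spends a vector $\boldsymbol\kappa$ of $|\mathcal N|+1$ unused keys, each held by all of $\mathcal A$. If $\mathcal A$ is empty, it takes fresh noise symbols instead. It sends
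$$\mathbf x_t=\mathbf v_t+\mathbf B_t\boldsymbol\kappa.$$
Here $\mathbf v_t$ consists of $M$ fresh information symbols. The matrix $\mathbf B_t$ depends only on the rows $\mathbf h_{k,t}$, $k\in\mathcal F$, and has orthonormal columns in their null space. It exists because $|\mathcal F|+|\mathcal N|+1\le M$.

For each $i\in\mathcal N$, the slot creates the key $\mathbf h_{i,t}\mathbf B_t\boldsymbol\kappa$, held by $\mathcal A\cup\{i\}$. We say that the slot *serves* $\mathcal F\cup\mathcal A$, and that the symbol $\mathbf g_t\mathbf x_t$ is *wanted* by $\mathcal A$.

**Lemma 2.** *Let masked slots be followed by slots whose inputs are linear in the symbols $\mathbf g_t\mathbf x_t$ of the masked slots. Almost surely, the eavesdropper's span contains no nonzero form in $\mathbf v$ alone. Each receiver obtains one independent form in $\mathbf v$ for each slot that serves it, and one for each wanted symbol delivered to it.*

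*Proof:* Consider the list of unused keys together with the noise parts of the eavesdropper's outputs. A masked slot replaces $\boldsymbol\kappa$ in this list by $\mathbf g_t\mathbf B_t\boldsymbol\kappa$ and $\mathbf h_{i,t}\mathbf B_t\boldsymbol\kappa$, $i\in\mathcal N$. This multiplies $\boldsymbol\kappa$ by a square i.i.d. Gaussian matrix. By induction, the list is almost surely linearly independent. Hence no nontrivial combination of the eavesdropper's masked outputs is free of artificial noise. The later slots do not enlarge its span.

A served receiver $k$ obtains $\mathbf h_{k,t}\mathbf v_t$ plus a form in earlier information symbols. If $k\in\mathcal A$ is given $\mathbf g_t\mathbf x_t$, it also obtains $\mathbf g_t\mathbf v_t$ plus such a form. These equations are block triangular, and $\mathbf h_{k,t},\mathbf g_t$ are almost surely linearly independent. ∎

### C. Delivery to two receivers

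**Lemma 3.** *Let $m_0$ symbols be wanted by both receivers and $m_k$ by receiver $k$ only. Suppose that $n$ slots are available, of which $n_1$ are in state $PDD$ and $n_2$ in state $DPD$. A linear scheme delivers all the symbols if*
$$m_0+m_k\le n,\qquad2(m_0+m_k)+m_{\bar k}\le2n+n_k,\qquad k=1,2.\tag{3}$$

*Proof:* One slot delivers any one symbol to both receivers. We combine this with three known blocks [2], [3], [13]. Let $\mathbf a_k$ place two symbols for receiver $k$ on two antennas, and let $\mathbf e_1$ be the first coordinate vector. Let $\mathbf h_k^\perp$ be a unit vector that depends only on $\mathbf h_k$ and is annihilated by it.

- *Block $Q_0$ (one slot, any state).* Send $\mathbf a_1+\mathbf a_2$. It then suffices to deliver $\mathbf h_2\mathbf a_1$ and $\mathbf h_1\mathbf a_2$ to both receivers. Four pending symbols are replaced by two.
- *Block $Q_k$ (one slot, receiver $k$ in state $P$).* Send $\mathbf a_k+\mathbf h_k^\perp b$, where $b$ is wanted by $\bar k$. It then suffices to deliver $\mathbf h_{\bar k}\mathbf a_k$ to both. Three pending symbols are replaced by one.
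- *Block $E$ (one $PDD$ slot and one $DPD$ slot).* Send $\mathbf e_1c+\mathbf h_1^\perp b_2$, and then $\mathbf e_1c+\mathbf h_2^\perp b_1$. Receiver $k$ obtains $c$ and $b_k$, so three symbols are delivered.

Each block saves one slot compared with sending the symbols one by one. We must save $N=m_0+m_1+m_2-n$ slots, and may assume $N>0$. Put $\sigma_k=n-m_0-m_k\ge0$, so that $N=m_{\bar k}-\sigma_k$, and let $s_k=\min(\sigma_k,N)$. Use the blocks $Q_0$, $Q_k$ and $E$, respectively,
$$q_0=(s_1+s_2-N)^+,\qquad q_k=s_{\bar k}-q_0,\qquad e=(N-s_1-s_2)^+$$
times. These numbers are nonnegative, and $q_0+q_1+q_2+e=N$.

The blocks use $2q_0+2q_k+q_{\bar k}+e=N+s_{\bar k}\le m_k$ symbols of receiver $k$. They need $q_k+e=(m_{\bar k}-2\sigma_k)^+$ slots with receiver $k$ in state $P$, which is at most $n_k$ by (3).

Treat all other symbols as common, and run the $Q$ blocks first. If there are enough common symbols for the $E$ blocks, the total length is $n$. Otherwise, fill the $E$ blocks with zeros. Then nothing remains to be sent and $q_0=0$, so the length is $q_1+q_2+2e\le n_1+n_2\le n$. ∎

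### D. Achievability of Theorem 1

Each of the five states counted by $\mu$ supplies one secure symbol per slot. If the eavesdropper is in state $P$, send the symbol in the null space of $\mathbf g_t$. In state $PPD$, use the masked slot $(\{1,2\},\emptyset,\emptyset)$.

Take an optimal solution of (1). Since $d=\mu$ with all $\ell_i=0$ is feasible, we have $d\ge\mu$. Scaling the $\ell_i$ down preserves (1b)–(1d), whose right sides are nonnegative. We may therefore assume that $\ell:=\ell_0+\ell_1+\ell_2=d-\mu$.

Let $\theta=\min(1,\ell_0/(\ell_1+\ell_2))$, with $\theta=1$ if $\ell_1+\ell_2=0$. Run the following masked slots in order, for $k=1,2$.

| State | $(\mathcal F,\mathcal A,\mathcal N)$ | Fraction of time |
|---|---|---|
| $DDD$ | $(\emptyset,\emptyset,\{1,2\})$ | $c_0=(\ell_0-\theta\ell_1-\theta\ell_2)/3$ |
| only $k$ in $P$ | $(\{k\},\emptyset,\{\bar k\})$ | $a_k=(1+\theta)\ell_k/2$ |
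| only $k$ in $P$ | $(\{k\},\{\bar k\},\emptyset)$ | $b_k=(1-\theta)\ell_k/2$ |
| $DDD$ | $(\emptyset,\{k\},\{\bar k\})$ | $c_k=(c_0+\theta\ell_{\bar k})/2$ |
| $DDD$ | $(\emptyset,\{1,2\},\emptyset)$ | $c_1+c_2$ |

The time spent in $DDD$, $PDD$ and $DPD$ is $\ell_0$, $\ell_1$ and $\ell_2$. Keys for $k$ alone are created and spent in equal amounts, because
$$c_0+a_{\bar k}=b_{\bar k}+2c_k.\tag{4}$$
The last row spends the common keys created by the fourth row.

The amounts of wanted symbols are $m_0=c_1+c_2$ and $m_k=b_{\bar k}+c_k$. Receiver $k$ is unserved for time $c_0+a_{\bar k}+c_{\bar k}$, which equals $m_0+m_k$ by (4). Once its wanted symbols are delivered, it therefore obtains $\ell$ forms per unit time from these slots.

It remains to check (3). Substitution gives
$$m_0+m_k=\frac{\ell_0+\ell_{\bar k}}2,\qquad m_0=\min\left(\frac{\ell_0}2,\frac{2\ell_0+\ell_1+\ell_2}6\right).$$
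Consequently,
$$m_0+m_1+m_2=\max\left(\frac\ell2,\frac{\ell+\ell_0}3\right)\le\Delta_k+\frac{\ell_0+\ell_{\bar k}}2,\tag{5}$$
where the inequality is exactly (1c) and (1d).

The remaining time is $1-d$, of which $\lambda_k-\ell_k$ has receiver $k$ in state $P$. The first condition of (3) is (1b). For the second, (5) and the identity $\Delta_k=2(1-d)+\lambda_k-\ell$ give
$$2(m_0+m_k)+m_{\bar k}\le\Delta_k+\ell_0+\ell_{\bar k}=2(1-d)+\lambda_k-\ell_k.$$

For a block of $n$ slots, multiply all amounts by $(1-\varepsilon)n$ and round. The unused slots absorb the $O(1)$ rounding errors when $n$ is large. Lemmas 1–3 and $\varepsilon\to0$ give SDoF $d$. ∎

For example, in state $DDD$, twelve masked slots serve each receiver six times. They leave four common symbols and two private symbols per receiver, which take seven more slots to deliver. This gives $12/19$.

### E. Achievability of Theorem 2

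For $j=0,1,\dots,K$ in turn, and each $\mathcal A\subseteq[K]$ of size $j$, run $j!(K-j)!$ masked slots $(\emptyset,\mathcal A,[K]\setminus\mathcal A)$.

For $j\ge1$, level $j-1$ creates $j\cdot(j-1)!(K-j+1)!$ keys held by $\mathcal A$. Level $j$ spends $(K-j+1)\cdot j!(K-j)!$ of them, which is the same number. Each level takes $K!$ slots, and level $j$ serves each receiver in a fraction $j/K$ of them.

We use the following result of [2]. With delayed CSIT and at least $K$ antennas, a linear scheme delivers symbols intended for the $j$-subsets of $[K]$, equally many for each subset, in
$$\tau_j=\frac j{K-j+1}\sum_{i=j}^K\frac1i$$
slots per symbol. Repeat the masked phase enough times to meet divisibility conditions, and deliver the wanted symbols of the levels $j\ge j_0$. Lemmas 1 and 2 give
$$d_K^*\ge\frac{(K+1)/2+\sum_{j=j_0}^Kj/K}{K+1+\sum_{j=j_0}^K\tau_j}.\tag{6}$$
For $K=3$ and $j_0=2$, this is $(11/3)/(35/6)=22/35$.

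For $j_0=1$, the numerator is $K+1$. Writing $\frac j{K-j+1}=\frac{K+1}{K-j+1}-1$, we find
$$\sum_{j=1}^K\tau_j=(K+1)G_K-K,\qquad G_K=\sum_{a,i\in[K]:\ a+i>K}\frac1{ai}.$$
Moreover,
$$G_K-G_{K-1}=\frac2K\sum_{i=1}^K\frac1i-\frac1{K^2}-\sum_{i=1}^{K-1}\frac1{i(K-i)}=\frac1{K^2}.$$
Thus $G_K=\sum_{i\le K}i^{-2}$, and (6) gives the lower bound on $d_K^*$ in (2). The strict inequality follows from $\sum_{i>K}i^{-2}>1/(K+1)$. ∎

**Remark 4.** The masked phase uses no feedback from the eavesdropper. By itself it achieves SDoF $1/2$ for every $K$, which is the single-receiver optimum found in [6], [8] without such feedback.

## VI. Conclusion

We determined the SDoF of a common message on the two-receiver channel of [1], under Rayleigh fading, for every distribution of perfect and delayed CSIT. We also determined it for three receivers with delayed CSIT. For $K\ge4$ receivers, $K+1$ antennas and delayed CSIT, our bounds leave a gap of less than $0.021$. Whether the best choice of $j_0$ in (6) is optimal there remains open.

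## Appendix A: Splitting the Input

If $V$ takes values in the Gaussian integers and $\rho=\mathbb E\log(1+|V|^2)$, then
$$H(V)\le\rho+\log(2+\rho)+O(1).\tag{7}$$
Indeed, $N=\lceil\log(1+|V|^2)\rceil$ has entropy at most $\log(e(2+\rho))$, and given $N$ there are at most $9\cdot2^N$ values of $V$.

Let $\mathbf x\in\mathbb C^M$ satisfy $\mathbb E\|\mathbf x\|^2\le p$. Put $L=\log(2+p)$ and $m=\lceil L/2\rceil$. We write $a\lesssim b$ if $a\le b+C\log(2+L)$, where $C$ depends only on the numbers of antennas and terminals.

**Lemma 4.** *Let $U$ be any random variable, and let $\mathbf g\sim\mathcal{CN}(0,\mathbf I)$ be independent of $(\mathbf x,U)$. There is a function $J=J(\mathbf x,U)\in\{0,\dots,m\}$ such that, with $\bar X=(J,\lfloor2^{-J}\mathbf x\rfloor)$ and $r=2\mathbb EJ$,*
$$H(\bar X|U)+r\lesssim H(\lfloor\mathbf{gx}\rfloor\,|\,U,\mathbf g).\tag{8}$$
*Let $\mathbf h\sim\mathcal{CN}(0,\mathbf I)$, possibly dependent on $(\mathbf x,U)$, and let $T=(J,\lfloor2^{-J}\mathbf{hx}\rfloor)$. Then*
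$$H(T)\lesssim L-r,\qquad H(T|\bar X,\mathbf h)\lesssim0,\qquad H(\lfloor\mathbf{hx}\rfloor\,|\,T)\le r.\tag{9}$$
*If $\mathbf h$ is a function of $U$, then*
$$H(\lfloor\mathbf{hx}\rfloor\,|\,U)\lesssim H(\lfloor\mathbf{gx}\rfloor\,|\,U,\mathbf g).\tag{10}$$

*Proof:* Let $\mathbf x'$ be a conditionally independent copy of $\mathbf x$ given $U$, with $\mathbf g$ independent of $(\mathbf x,\mathbf x',U)$. Using the maximum norm on the $2M$ real coordinates, define
$$p_j=\Pr\big(\lfloor2^{-j}\mathbf x'\rfloor=\lfloor2^{-j}\mathbf x\rfloor\,\big|\,\mathbf x,U\big),\qquad q_j=\Pr\big(\|\mathbf x'-\mathbf x\|_\infty\le2^j\,\big|\,\mathbf x,U\big).$$
Almost surely $0<p_j\le q_j$. The ball defining $q_j$ lies in the block of $3^{2M}$ grid cubes of side $2^j$ centered on the cube of $\mathbf x$. Summing over the cube of $\mathbf x$ gives $\mathbb E[q_j/p_j]\le3^{2M}$.

Let $J$ be the smallest maximizer of $q_j4^{-j}$ over $0\le j\le m$. The collision event $\mathcal E=\{\lfloor\mathbf{gx}\rfloor=\lfloor\mathbf{gx}'\rfloor\}$ implies $|\mathbf g(\mathbf x-\mathbf x')|^2\le2$. Given $(\mathbf x,\mathbf x',U)$, it therefore has probability at most $2/\|\mathbf x-\mathbf x'\|^2$. Summing over dyadic shells gives
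$$\Pr(\mathcal E|\mathbf x,U)\le q_0+8\sum_{j=1}^mq_j4^{-j}+2\cdot4^{-m}\le\frac{8(m+1)q_J4^{-J}}{p_m}.$$
By Jensen's inequality,
$$\begin{aligned}H(\lfloor\mathbf{gx}\rfloor|U,\mathbf g)&=-\mathbb E\log\Pr(\mathcal E|\mathbf x,U,\mathbf g)\\&\ge r-\mathbb E\log q_J+\mathbb E\log p_m-\log(8m+8).\end{aligned}$$
Three estimates now give (8).

1. By (7), $-\mathbb E\log p_m=H(\lfloor2^{-m}\mathbf x\rfloor|U)=O(1)$.
2. By Jensen's inequality, $\mathbb E\log(q_J/p_J)\le\log\sum_j\mathbb E[q_j/p_j]\le\log((m+1)3^{2M})$.
3. For each $U$, the number $p_J/(m+1)$ is the value at $\bar X$ of a probability mass function. Hence $H(\bar X|U)\le-\mathbb E\log p_J+\log(m+1)$.

For (9), note that
$$\mathbb E\log(1+4^{-J}|\mathbf{hx}|^2)\le\mathbb E\log(1+\|\mathbf h\|^2)+\mathbb E\log(4^m+\|\mathbf x\|^2)-r\le L-r+O(1).$$
Together with (7) and $H(J)\le\log(m+1)$, this gives the first inequality. The second follows from (7), since $\lfloor2^{-J}\mathbf{hx}\rfloor-\lfloor\mathbf h\lfloor2^{-J}\mathbf x\rfloor\rfloor$ has modulus $O(1+\|\mathbf h\|)$. The third holds because $T$ leaves $4^J$ possible values of $\lfloor\mathbf{hx}\rfloor$.

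Finally, if $\mathbf h$ is a function of $U$, then (9) gives $H(\lfloor\mathbf{hx}\rfloor|U)\lesssim H(\bar X|U)+r$. Now (8) gives (10). ∎

## Appendix B: Entropy Inequalities for Multicast Codes

Fix codes achieving SDoF $d$. From now on, every entropy and mutual information is conditioned on $\mathbf S^n$. We write
$$\langle f\rangle=\lim_{P\to\infty}\lim_{n\to\infty}\frac f{n\log P},$$
along subsequences on which the finitely many bounded ratios below converge.

Let $L_t=\log(2+\mathbb E\|\mathbf x_t\|^2)$. By concavity, the sum of $L_t$ over a fraction $\lambda$ of the slots has normalized limit at most $\lambda$. Also by concavity, the errors in $\lesssim$ sum to $O(n\log\log P)$, and so vanish under $\langle\cdot\rangle$.

Put $Z_t=\lfloor\mathbf g_t\mathbf x_t\rfloor$. For Theorem 1, call a slot *split* if its state is $DDD$, $PDD$ or $DPD$. For Theorem 2, all slots are split and $\mu=0$.

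In a split slot, apply Lemma 4 to $\mathbf x_t$ and $\mathbf g_t$, with $U_t$ consisting of $Z^{t-1}$, $\mathbf S^{t-1}$ and the rows of $\mathbf S_t$ in state $P$. This defines $J_t$, $\bar X_t$ and $r_t$. Set
$$Y_{k,t}=(J_t,\lfloor\mathbf h_{k,t}\mathbf x_t\rfloor),\qquad T_{k,t}=(J_t,\lfloor2^{-J_t}\mathbf h_{k,t}\mathbf x_t\rfloor).$$
In the other slots, define $Y_{k,t}$ with $J_t=r_t=0$, and let $\bar X_t$ and $T_{k,t}$ be constants. In all slots, $T_{k,t}$ is a function of $Y_{k,t}$. Let $\ell=\langle\sum_tr_t\rangle$.

**Reliability and secrecy.** The difference $y_{k,t}-\lfloor\mathbf h_{k,t}\mathbf x_t\rfloor$ has second moment at most 3. Hence
$$I(W;y_k^n|Y_k^n)\le h(y_k^n|Y_k^n)-h(n_k^n)\le n\log3.$$
Also, (7) gives $H(Z^n|z^n)=O(n)$. Fano's inequality and the secrecy condition therefore give
$$\langle I(W;Y_k^n)\rangle\ge d,\qquad\langle I(W;Z^n)\rangle=0.\tag{11}$$

In a split slot, the channel rows outside $(U_t,\mathbf g_t)$ are independent of $(\mathbf x_t,U_t,\mathbf g_t)$. Thus (8) and (9) give
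$$H(\bar X_t|Z^{t-1})+r_t\lesssim H(Z_t|Z^{t-1}),\qquad H(Z_t|\bar X_t)\lesssim r_t.\tag{12}$$
By the chain rule, $H(\bar X_t|Z^t)\lesssim0$. Then (9) gives $H(T_{k,t}|Z^t)\lesssim0$. So $T_k^n$ is known to receiver $k$ and essentially known to the eavesdropper, and (11) implies
$$\langle I(W;T_k^n)\rangle=0.\tag{13}$$

For nonempty $\mathcal B\subseteq[K]$, let $C_{\mathcal B,t}=(W,Y_{\mathcal B}^{t-1})$ and define
$$\alpha_{\mathcal B,t}=H(Y_{\mathcal B,t}|C_{\mathcal B,t}),\qquad\beta_{\mathcal B,t}=H(Y_{\mathcal B,t}|\bar X_t,C_{\mathcal B,t}),$$
$$\gamma_{\mathcal B,t}=H(Z_t|Y_{\mathcal B,t},\bar X_t,C_{\mathcal B,t}).$$
Put $\alpha_{\mathcal B}=\langle\sum_t\alpha_{\mathcal B,t}\rangle=\langle H(Y^n_{\mathcal B}|W)\rangle$ and $\beta_{\mathcal B}=\langle\sum_t\beta_{\mathcal B,t}\rangle\le\alpha_{\mathcal B}$.

**Lemma 5.** *For every receiver $k$ and nonempty $\mathcal B$, with $k\notin\mathcal B$ in (15),*
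$$\alpha_k\le1-d,\qquad d\le\mu+\ell,\tag{14}$$
$$\alpha_{\mathcal B\cup\{k\}}\le\alpha_{\mathcal B}+\mu+\ell-d+\Big\langle\sum_tH(T_{k,t}|T_{\mathcal B,t},C_{\mathcal B,t})\Big\rangle,\tag{15}$$
$$\ell\le\beta_{\mathcal B}+\Big\langle\sum_{t\text{ split}}\gamma_{\mathcal B,t}\Big\rangle,\tag{16}$$
$$H(T_{\mathcal B,t}|C_{\mathcal B,t})\lesssim\alpha_{\mathcal B,t}-\beta_{\mathcal B,t}.\tag{17}$$

*Proof:* By (7), $H(Y_{k,t})\lesssim L_t$. Thus $\langle H(Y_k^n)\rangle\le1$, and (11) gives $\alpha_k\le1-d$.

By (11) and (13), $d\le\langle I(W;Y_k^n|T_k^n)\rangle$. The entropy $H(Y_{k,t}|T_{k,t})$ is at most $r_t$ in a split slot, and is $\lesssim L_t$ otherwise. Therefore
$$0\le\langle H(Y_k^n|T_k^n,W)\rangle\le\mu+\ell-d.$$
This completes (14). It also gives (15), because
$$H(Y_k^n|Y_{\mathcal B}^n,W)\le H(Y_k^n|T_k^n,W)+\sum_tH(T_{k,t}|T_{\mathcal B,t},C_{\mathcal B,t}).$$

For (16), start from
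$$H(Z^n|W)\le\sum_tH(Y_{\mathcal B,t},Z_t|Z^{t-1},C_{\mathcal B,t}).$$
An unsplit term is at most $H(Z_t|Z^{t-1})+\beta_{\mathcal B,t}$. By (12), a split term is at most
$$H(\bar X_t|Z^{t-1})+\beta_{\mathcal B,t}+\gamma_{\mathcal B,t}\lesssim H(Z_t|Z^{t-1})-r_t+\beta_{\mathcal B,t}+\gamma_{\mathcal B,t}.$$
Sum over $t$ and use $\langle H(Z^n|W)\rangle=\langle H(Z^n)\rangle$.

Finally,
$$\alpha_{\mathcal B,t}-\beta_{\mathcal B,t}=I(Y_{\mathcal B,t};\bar X_t|C_{\mathcal B,t})\ge I(T_{\mathcal B,t};\bar X_t|C_{\mathcal B,t}).$$
Since $H(T_{\mathcal B,t}|\bar X_t)\lesssim0$ by (9), we obtain (17). ∎

**Output symmetry.** In a split slot, the rows in state $D$ are i.i.d. They are jointly independent of $(\mathbf x_t,J_t,C_{\mathcal B,t})$ and all other rows. Given $(\bar X_t,C_{\mathcal B,t})$, the entropy of the current outputs of $b$ delayed terminals thus depends only on $b$. By submodularity, it is concave in $b$. The same holds for the variables $T_{k,t}$ of delayed receivers, given $C_{\mathcal B,t}$.

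Together with (12), this gives the following bounds in a split slot:
$$\begin{aligned}\gamma_{\mathcal B,t}&\lesssim r_t&&\text{always},\\\gamma_{\mathcal B,t}&\le\beta_{\mathcal B,t}&&\text{if some receiver in $\mathcal B$ is delayed},\\\gamma_{\mathcal B,t}&\le\beta_{\mathcal B,t}/|\mathcal B|&&\text{if all receivers in $\mathcal B$ are delayed}.\end{aligned}\tag{18}$$
If $k\notin\mathcal B$ and all of $\mathcal B\cup\{k\}$ are delayed, then concavity and (17) give
$$H(T_{k,t}|T_{\mathcal B,t},C_{\mathcal B,t})\lesssim\frac{\alpha_{\mathcal B,t}-\beta_{\mathcal B,t}}{|\mathcal B|}.\tag{19}$$

## Appendix C: Converse Proof of Theorem 1

Let $\ell_0,\ell_1,\ell_2$ be the contributions to $\ell$ from the states $DDD$, $PDD$, $DPD$. Since $r_t\le L_t+2$, we have $0\le\ell_i\le\lambda_i$. Inequality (1a) is part of (14).

**One receiver.** Apply (16) with $\mathcal B=\{k\}$. Use the first line of (18) where $k$ is in state $P$, and the second line elsewhere. This gives $\ell\le2\beta_k+\ell_k$, so
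$$\ell_0+\ell_{\bar k}\le2\beta_k\le2\alpha_k\le2(1-d).\tag{20}$$
This proves (1b).

**An upper bound on $\alpha_{\{1,2\}}$.** We bound $\delta_t=H(T_{\bar k,t}|T_{k,t},C_{k,t})$, which is zero in unsplit slots.

- If $k$ is in state $P$, then (9) gives $\delta_t\lesssim L_t-r_t$.
- If both receivers are delayed, then (19) gives $\delta_t\lesssim\alpha_{k,t}-\beta_{k,t}$.
- If only $\bar k$ is in state $P$, apply (10) to the input $2^{-J_t}\mathbf x_t$, with $\mathbf h=\mathbf h_{\bar k,t}$ and $\mathbf g=\mathbf h_{k,t}$. Take $U$ to consist of $J_t$, $C_{k,t}$ and all channel rows except $\mathbf h_{k,t}$. Since $H(J_t)\lesssim0$, we obtain $\delta_t\lesssim H(T_{k,t}|C_{k,t})$. By (17), again $\delta_t\lesssim\alpha_{k,t}-\beta_{k,t}$.

Every difference $\alpha_{k,t}-\beta_{k,t}$ is nonnegative, so
$$\Big\langle\sum_t\delta_t\Big\rangle\le\lambda_k-\ell_k+\alpha_k-\beta_k.$$
Substituting into (15) and using (20), we get
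$$\begin{aligned}\alpha_{\{1,2\}}&\le2\alpha_k-\beta_k+\mu+\lambda_k-d+\ell_0+\ell_{\bar k}\\&\le2+\mu+\lambda_k-3d+\frac{\ell_0+\ell_{\bar k}}2=\Delta_k+\frac{\ell_0+\ell_{\bar k}}2.\end{aligned}\tag{21}$$

**Lower bounds on $\alpha_{\{1,2\}}$.** Let $\mathcal B=\{1,2\}$. By (18), every split slot has $\gamma_{\mathcal B,t}\le\beta_{\mathcal B,t}$. Thus (16) gives $\ell\le2\alpha_{\mathcal B}$.

Moreover, (18) gives $\gamma_{\mathcal B,t}\le\beta_{\mathcal B,t}/2$ in state $DDD$, and $\gamma_{\mathcal B,t}\lesssim(\beta_{\mathcal B,t}+r_t)/2$ in the other split slots. Thus (16) also gives $\ell\le\frac32\alpha_{\mathcal B}+\frac12(\ell_1+\ell_2)$. Together,
$$\alpha_{\{1,2\}}\ge\max\left(\frac\ell2,\frac{\ell+\ell_0}3\right).$$
Comparing the two terms with (21) gives (1c) and (1d), respectively. ∎

## Appendix D: Converse Proof of Theorem 2

All terminals are delayed. Write $A_b=\alpha_{[b]}$. By (16) and (18),
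$$A_b\ge\beta_{[b]}\ge\frac{b\ell}{b+1}.\tag{22}$$
By (15), (19) and (22), for $b<K$,
$$A_{b+1}\le A_b+\ell-d+\frac{A_b-\beta_{[b]}}b\le\frac{b+1}bA_b+\frac{b\ell}{b+1}-d.$$
Starting from $A_1\le1-d$, we obtain
$$\frac{2\ell}3\le A_2\le2-3d+\frac\ell2,\qquad\frac{3\ell}4\le A_3\le3-\frac{11d}2+\frac{17\ell}{12}.$$
These inequalities give
$$18d+\ell\le12,\qquad33d-4\ell\le18.$$
Adding four times the first to the second yields $105d\le66$. Hence $d\le22/35$ for every $K\ge3$. ∎
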